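\documentclass[12pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CS}{\mathbb{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On Symmetry and Corruption for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nachum and Yehudayoff proved that a suitably initialized network with one hidden layer learns all symmetric Boolean functions. In simulations, their network also survived small shifts of the input entries. We determine how far such stability can be pushed. If each of the $n$ input bits may move by up to $\eta$, then polynomial width is possible if and only if $\eta=O(\sqrt{\log n/n})$. For every fixed $0<\eta\le 1/4$, the optimal width is $2^{\Theta(n)}$. The lower bounds hold for parity, for ReLU networks with arbitrary real weights. The upper bounds are attained by SGD, from a single initialization that serves all symmetric functions.
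\end{abstract}

\section{Introduction}

The inputs of a neural network are real numbers, even when they stand for bits. One would like a network that is correct on the Boolean cube to remain correct near the cube. We study the cost of this requirement for networks with one hidden layer.

Let $\CS$ be the class of functions $f:\{0,1\}^n\to\{\pm1\}$ that depend only on $|x|=\sum_i x_i$. It contains the parity function $\chi(x)=(-1)^{|x|}$. Nachum and Yehudayoff \cite{NY} gave an initialization of $O(n)$ neurons, all with weight vectors $\pm(1,\dots,1)$, from which SGD learns every $f\in\CS$. They also reported that for $n=30$ the training succeeds when each entry is shifted by a random amount in $[-0.1,0.1]$. Does their theorem extend to corrupted inputs, perhaps with a better initialization?

For $0<\eta\le1/4$, let
$$X_\eta=X^n_\eta=\{0,1\}^n+[-\eta,\eta]^n .$$
We extend Boolean functions to $X_\eta$ by rounding the input. A \emph{network} of width $k$ is a function
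$$N(x)=b+\sum_{j=1}^k m_j\ReLU(w_j\cdot x+b_j).$$
It \emph{computes $f$ on $X_\eta$} if $f(x)N(x)>0$ for all $x\in X_\eta$. Two simple observations frame the problem.
\begin{description}
\item[{\em Symmetric weights}] A network whose weight vectors are multiples of $\mathbf 1=(1,\dots,1)$ fails for parity already at $\eta=\frac1{2n}$. It cannot tell $\eta\mathbf 1$ from $e_1-\eta\mathbf 1$.
\item[{\em Two hidden layers}] The map $2\ReLU(x_i-\frac14)-2\ReLU(x_i-\frac34)$ rounds a coordinate. So with one more layer, $O(n)$ neurons compute any $f\in\CS$ on $X_{1/4}$.
\end{description}

Our main result limits all networks with one hidden layer, however they are initialized or trained. It assumes nothing about the weights or the margin.

\begin{theorem}\label{lower}
There is a constant $c>0$ such that every network of width $k$ that computes parity on $X_\eta$ satisfies
$$\log(k+n)\ \ge\ c\cdot\max\Big\{\min\{\eta^2n,\sqrt{\eta n}\},\ \eta^4n\Big\}.$$
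\end{theorem}

In the other direction, an initialization with non-symmetric weights tolerates shifts much larger than $1/n$.

\begin{theorem}\label{upper}
There is a constant $C$ such that, with $K=Cn^Ce^{C\eta^2n}$, some initialization of width at most $K$ has the following property. For every $f\in\CS$ and every sequence of points of $X_\eta$ labeled by $f$, SGD on both layers, with the hinge loss and step size $1/K$, makes at most $K$ updates.

Moreover, suppose it is run until the updates stop on at least $C(K\log(K/\epsilon)+\log(1/\delta))/\epsilon$ examples drawn from any distribution on $X_\eta$. Then its true error is at most $\epsilon$ with probability at least $1-\delta$.
\end{theorem}

Let $k(n,\eta)$ be the least width that suffices to compute each function in $\CS$ on $X_\eta$. Feeding SGD misclassified points for as long as there are any shows that $k(n,\eta)\le K$. Since $k(n,\eta)$ is monotone in $\eta$, we obtain the following.

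\begin{corollary}
\begin{enumerate}
\item For every fixed $0<\eta\le 1/4$, we have $k(n,\eta)=2^{\Theta(n)}$.
\item For $\eta\le n^{-1/3}$, we have $\log(k(n,\eta)+n)=\Theta(\eta^2n+\log n)$.
\item The width $k(n,\eta)$ is polynomial in $n$ if and only if $\eta=O(\sqrt{\log n/n})$. In this range, SGD learns $\CS$ on $X_\eta$ with polynomially many neurons, updates and examples.
\end{enumerate}
\end{corollary}

The simulation in \cite{NY} has $\eta^2n=0.3$, so it lies on the easy side of the threshold. For $n^{-1/3}\ll\eta\ll1$ our two theorems do not match. If the size of the weights is also charged, then the exponent $\eta^2n$ is correct for all $\eta$ (Lemma~\ref{small}).

We now outline the proof of Theorem~\ref{lower}. A single neuron has exponentially small correlation with corrupted parity, and this settles the case of small weights. Large weights create two difficulties. First, nearly identical neurons can cancel each other. We group such neurons into clusters and assign each cluster a size that accounts for the cancellation. Second, a huge cluster may be felt only in a tiny corner of the domain. We remove such corners and then pass to a thin set on which the largest remaining cluster is visible.

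The thin set is a product of convex hulls of subsets of smaller cubes. About these subsets we know only that they are not too sparse. The main step is to construct, inside any such convex hull, a distribution of corrupted inputs that hides parity from all linear functions. We do this by averaging several nearby points of the subset.

\subsection{Background}

On Boolean inputs, exponential lower bounds for depth-two threshold circuits are known when the weights of one layer are small \cite{HMPST,FKLMSS}. With unrestricted weights, only polynomial bounds are known for explicit functions; see \cite{KW,LRWW}.

On real inputs, one hidden layer was separated from two by Eldan and Shamir \cite{ES} and by Daniely \cite{D}. For recent separations see \cite{S26,BGO}. These results concern approximating the values of a function, whereas a classifier only needs the correct sign. The closest work to ours is by Safran, Reichman and Valiant \cite{SRV}. They prove an exponential lower bound for approximating a rounded inner product function on a union of small cubes, assuming exponentially bounded weights. We know of no published superpolynomial lower bound for corrupted parity with unrestricted weights.

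Our corruption model is that of robust polynomials \cite{BNRW}. Sherstov \cite{Sh} showed that robustness costs bounded polynomials only a constant factor in degree. For robust memorization of arbitrary data sets, see \cite{EYS}.

Ardeshir, Hsu and Sanford \cite{AHS} showed that averaging over random sign vectors represents parity with smaller norm than any single direction does. Our initialization builds on this idea. Abbe et al.\ \cite{ACHK} studied learning parity when the initial weights, rather than the inputs, are perturbed.

Several of our tools are borrowed. Sampling neurons from a Fourier representation is due to Barron \cite{Ba}. The training argument follows \cite{NY} and Novikoff \cite{No}. Lemma~\ref{small} is a standard correlation argument in the spirit of \cite{HMPST}. Removing small corners resembles lower bounds for linear decision lists \cite{TV}. Newton interpolation was used to handle nearby atoms of a mixture in \cite{WY}.

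Throughout, $c$ and $C$ denote positive absolute constants whose values may change. Three routine estimates are proved in Appendix~\ref{app}.

\section{Representations}

We first construct a hidden layer that has a margin for all of $\CS$ on $X_\eta$. We then show that this margin is essentially optimal.

\subsection{One Coordinate}

The following lemma says that flattening a character near $0$ and $1$ costs only a factor of $1+O(\eta^2)$.

\begin{lemma}\label{one}
For every $\theta\in[0,2\pi)$ there is a complex measure $\nu_\theta$ on $\R$ with $|\nu_\theta|(\R)\le1+C\eta^2$ and $\int w^2\,d|\nu_\theta|\le C$ such that
$$\int e^{\ii wz}\,d\nu_\theta(w)=e^{\ii\theta s}\qquad\text{whenever } s\in\{0,1\}\text{ and }|z-s|\le\eta .$$
\end{lemma}

\begin{proof}
Let $p=\theta/2\pi$ and $G(z)=(1-p)e^{\ii\theta z}+pe^{\ii(\theta-2\pi)z}$. This is the transform of a probability measure on $[-2\pi,2\pi]$. It satisfies $G(0)=1$, $G'(0)=0$ and $G(z+1)=e^{\ii\theta}G(z)$.

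Fix a smooth function $\varphi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $D(z)=\varphi(z/\eta)(1-G(z))$. Then $G(z)+D(z)+e^{\ii\theta}D(z-1)$ takes the required values.

The function $u\mapsto\eta^{-2}D(\eta u)$ is supported on $[-2,2]$. Since $1-G$ has a double zero at $0$, this function and its first four derivatives are bounded by $C$. Hence $D(z)=\eta^2\int g(v)e^{\ii vz/\eta}\,dv$ with $|g(v)|\le C/(1+v^4)$. The measure that represents $D$ therefore has mass at most $C\eta^2$ and second moment at most $C$. The same holds for its shift.
\end{proof}

\subsection{ReLU}

Write $v_x=(\ReLU(w_j\cdot x+b_j))_{j\le k}$ for the output of the hidden layer.

\begin{lemma}\label{layer}
Let $\Lambda=Cn^3e^{C\eta^2n}$ with $C$ large. There is a hidden layer of width $k=O(n\Lambda^2\log\Lambda)$, with $\|w_j\|_1\le1$ and $|b_j|\le2$, such that the following holds. For every $f\in\CS$ there is $M^*\in[-\Lambda/k,\Lambda/k]^k$ with $f(x)\,M^*\cdot v_x\ge1/2$ on $X_\eta$.
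\end{lemma}

\begin{proof}
Let $\theta_a=2\pi a/(n+1)$. On the cube, $f(s)=\sum_{a=0}^n\hat f_ae^{\ii\theta_a|s|}$ with $|\hat f_a|\le1$. By Lemma~\ref{one}, on $X_\eta$ we have
$$f(x)=\sum_{a=0}^n\hat f_a\int e^{\ii w\cdot x}\,d\nu_{\theta_a}^{\otimes n}(w).$$
Write $w=\omega u$ with $\omega=\|w\|_1$ and $\|u\|_1=1$, and let $t=u\cdot x\in[-2,2]$. Taylor's formula at $-2$ gives
$$e^{\ii\omega t}=e^{-2\ii\omega}\big(\ReLU(1)+\ii\omega\ReLU(t+2)\big)-\omega^2\int_{-2}^2e^{\ii\omega b}\ReLU(t-b)\,db .$$
Also $\int(1+\|w\|_1^2)\,d|\nu_\theta|^{\otimes n}\le Cn^2(1+C\eta^2)^n$. Taking real parts, we get
$$f(x)=\E_{(w,b)}\big[a_f(w,b)\ReLU(w\cdot x+b)\big],\qquad |a_f|\le\Lambda,$$
for a distribution on $\{\|w\|_1\le1,\ |b|\le2\}$ that does not depend on $f$.

Sample $k$ neurons from this distribution and set $M_j^*=a_f(w_j,b_j)/k$. The map $x\mapsto M^*\cdot v_x$ is $\Lambda$-Lipschitz in $\ell_\infty$. Choose a $\frac1{4\Lambda}$-net in each box of $X_\eta$, with at most $(C\Lambda)^n$ points in total. Apply Hoeffding's inequality and take a union bound over the net and the $2^{n+1}$ functions. With positive probability, $|M^*\cdot v_x-f(x)|\le1/4$ at all net points for all $f$. The error is then at most $1/2$ on all of $X_\eta$.
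\end{proof}

\subsection{Small Weights}

The factor $e^{C\eta^2n}$ in the weights cannot be avoided, even for random shifts. Here and later we use the elementary bound
\begin{equation}\label{sinc}
|\sin u/u|\le\exp(-\min\{u^2,1\}/6).
\end{equation}

\begin{lemma}\label{small}
Let $x$ be uniform in $X_\eta$. For every network, even with $\ReLU$ replaced by any $1$-Lipschitz activation, the expected hinge loss satisfies
$$\E\max\{0,\beta-\chi(x)N(x)\}\ \ge\ \beta-4e^{-\eta^2n/6}\sum_j|m_j|\,\|w_j\|_1 .$$
\end{lemma}

\begin{proof}
For every $w\in\R^n$,
$$|\E\chi(x)e^{\ii w\cdot x}|=\prod_i|\sin(w_i/2)|\cdot\Big|\frac{\sin\eta w_i}{\eta w_i}\Big|\le e^{-\eta^2n/6}.$$
Here we use the first factor when $|w_i|\le1$ and \eqref{sinc} otherwise. Expand neuron $j$ by Lemma~\ref{lip} with $L=2\|w_j\|_1$. Constants do not correlate with $\chi$, so $\E\chi N\le4e^{-\eta^2n/6}\sum_j|m_j|\|w_j\|_1$.
\end{proof}

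\section{Training and Generalization}

Initialize the hidden layer as in Lemma~\ref{layer}, and set $M=(m_j)_j=0$ and $b=0$. Use step size $h$ and the loss $\max\{0,\beta-yN(x)\}$ with $\beta=kh$. An example $(x,y)$ causes an update when $yN(x)<\beta$. The update adds $hy(v_x,1)$ to $(M,b)$. It also adds $hym_j(x,1)$ to $(w_j,b_j)$ for each neuron $j$ that fires on $x$.

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $T=\lceil400\Lambda^2\rceil$. Choose the constant in $K$ so that $K\ge k$ and $h=1/K\le1/(7T\sqrt{n\Lambda})$. Suppose that $T$ updates occur.

We claim that during these updates, each value $w_j\cdot x+b_j$ with $x\in X_\eta$ stays within $\frac1{4\Lambda}$ of its initial value. As long as this holds, the entries of $v_x$ are at most $4$, so $|m_j|\le4hT$. Since $|x\cdot x'|+1\le3n$ on $X_\eta$, an update then moves $w_j\cdot x+b_j$ by at most $12nh^2T$. The claim follows by induction, because $12nh^2T^2\le\frac1{4\Lambda}$.

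As $\|M^*\|_1\le\Lambda$, we have $f(x)M^*\cdot v_x\ge1/4$ throughout. So each update increases $M\cdot M^*$ by at least $h/4$. It increases $\|(M,b)\|_2^2$ by at most $2h\beta+h^2(16k+1)\le19kh^2$. By Cauchy--Schwarz,
$$hT/4\le h\sqrt{19kT}\cdot\Lambda/\sqrt k .$$
Thus $T\le304\Lambda^2$, a contradiction. There are therefore fewer than $T\le K$ updates.

Generalization follows by sample compression \cite{LW}. On a sample of size $s$, the final network is consistent and is determined by a sequence of fewer than $T$ sample points. So its true error exceeds $\epsilon$ with probability at most $(s+1)^T(1-\epsilon)^{s-T}$. This is at most $\delta$ for the stated sample size.
\end{proof}

\section{Hiding Parity in a Convex Hull}

Fix an integer $r\ge20$. The \emph{density} of $A\subseteq\{0,1\}^m$ is $|A|/2^m$. Define
$$\hull(A)=\conv(A)\cap X^m_{5/r}.$$
The \emph{bias} of a distribution on $\hull(A)$ is
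$$\sup_{w\in\R^m}\big|\E\,\chi(y)e^{\ii w\cdot y}\big| .$$
The distribution is \emph{balanced} if $\E\chi(y)=0$. We show that dense sets have distributions of small bias on their hulls. This holds even when parity is constant on $A$.

\subsection{Long Blocks}

The first construction gives exponentially small bias. It is responsible for the bound $2^{\Omega(n)}$.

\begin{lemma}\label{long}
If $A$ has density $\alpha>0$, then some distribution on $\hull(A)$ has bias at most $\alpha^{-1}\exp(-m/(40r^3))$.
\end{lemma}

Let $T_z$ be the operator that multiplies the Walsh coefficient $\hat g(S)$ by $z^{|S|}$. We use Bonami's inequality $\|T_{1/\sqrt r}\,g\|_r\le\|g\|_2$; see \cite[Chapter 9]{OD}. It extends to complex $g$, since $|T_zg|\le T_z|g|$ for $z\in[0,1]$.

\begin{proof}
\emph{The distribution.} Let $p=1/(4r^2+1)$. Partition $[m]$ at random into $I,G_1,\dots,G_r$. Each coordinate independently goes to $I$ with probability $p$, and to each $G_t$ with probability $4rp$. Let $x$ be uniform in the cube. Obtain $x^t$ from $x$ by replacing the coordinates in $G_t$ with fresh random bits. The average $y=\frac1r\sum_tx^t$ satisfies $\|y-x\|_\infty\le1/r$, so $\chi(y)=\chi(x)$.

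The \emph{background} consists of the partition and the coordinates of $x$ outside $I$. Write $\E_I$ for the average over $x_I$ with the background fixed. Let $a_t(x)$ be the probability that $x^t\in A$, given $x$ and the partition. It is positive for $x\in A$. Put
$$a=\E_I1_A,\qquad P=\E_I\prod_ta_t .$$
Draw the background from its law reweighted by $a/\alpha$; then $P>0$. Given the background, draw $x_I$ and $x^1,\dots,x^r$ conditioned on all the $x^t$ lying in $A$. Output $y$, which lies in $\hull(A)$.

Fix $w$ and let $g(x)=1_A(x)e^{\ii w\cdot x/r}$. Let $g_t$ be the average of $g$ over the coordinates in $G_t$, and let $F=\E_I[\chi\prod_tg_t]$. Then $|F|\le P\le1$. The quantity to bound is $\alpha^{-1}|\E[aF/P]|$. Here and below, $\E$ refers to the original law, and ratios with numerator zero are zero.

\emph{The numerator.} Fix the background and view each $g_t$ as a function of $x_I$. Consider the polynomial
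$$F(z)=\E_I\Big[\chi\prod_tT_zg_t\Big],\qquad F(1)=F.$$
A product of characters of $S_1,\dots,S_r\subseteq I$ contributes only if the symmetric difference of these sets is $I$. So $F(z)$ is divisible by $z^{|I|}$. For complex $z$ with $|z|=2$, the inequalities of H\"older and Bonami give
$$|F(z)|\le\prod_t\|T_zg_t\|_r\le\prod_tZ_t^{1/2},\qquad Z_t=\sum_{S\subseteq I}(4r)^{|S|}|\hat g_t(S)|^2 .$$
By the maximum principle for $F(z)/z^{|I|}$ and the AM--GM inequality,
$$|F|^{2/r}\le4^{-|I|/r}\cdot\frac1r\sum_tZ_t .$$
The average of $Z_t$ over the coordinates outside $I$ is
$$\sum_{S\subseteq[m]:\ S\cap G_t=\emptyset}(4r)^{|S\cap I|}|\hat g(S)|^2 .$$
Multiply this by $4^{-|I|/r}$ and average over the partition. In the term of $S$, each coordinate in $S$ contributes a factor of at most $4rp+(1-p-4rp)=1-p$. Each other coordinate contributes $1-p+p4^{-1/r}\le1-p/r$. Since $\|g\|_2\le1$,
\begin{equation}\label{num}
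\E|F|^{2/r}\le(1-p/r)^m\le\exp(-m/(5r^3)).
\end{equation}

\emph{The denominator.} H\"older's inequality with $r+1$ factors gives $a^{r+1}\le P\prod_t\E_I[1_A/a_t]$. We also have $\E[1_A/a_t]\le1$, since $a_t$ is a conditional expectation of $1_A$. By AM--GM,
\begin{equation}\label{den}
\E\big[aP^{-1/(r+1)}\big]\le\frac1{r+1}\Big(1+\sum_t\E[1_A/a_t]\Big)\le1 .
\end{equation}
Finally,
$$\E\Big[a\frac{|F|}P\Big]\le\E\Big[a\Big(\frac{|F|}P\Big)^{\frac1{2r+2}}\Big]\le\Big(\E|F|^{\frac1{r+1}}\Big)^{1/2}\le\Big(\E|F|^{2/r}\Big)^{1/8}.$$
The first inequality uses $|F|\le P$. The second uses Cauchy--Schwarz, \eqref{den} and $a\le 1$. The third uses $|F|^{1/(r+1)}\le|F|^{1/(2r)}$ and Jensen's inequality. Now apply \eqref{num}.
\end{proof}

\subsection{Short Blocks}

The second construction gains less, but it works in much smaller dimension. It is responsible for the exact threshold.

\begin{lemma}\label{short}
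If $A$ has density $\alpha>0$ and $m\ge Cr\log(r/\alpha)$, then some distribution on $\hull(A)$ has bias at most $1-c\min\{1,m/r^2\}$.
\end{lemma}

We mix a noisy point with a pair of points of opposite parities. Any linear function that separates the pair will be scrambled by the noise.

\begin{proof}
For $x\in A$ and $G\subseteq[m]$, let $x^G$ be a uniform point of $A$ among those that agree with $x$ outside $G$. Unless it is fixed, $G$ contains each coordinate independently with probability $1/r$. Let $i$ be an independent uniform coordinate.

\emph{A base point.} Let $X$ be uniform in $A$. For fixed $G$, the binary entropy of $X_G$ given the other coordinates is at least $|G|-\log_2(1/\alpha)$. Two independent copies of a bit of entropy $s$ differ with probability at least $s-1/2$, by Pinsker's inequality. By subadditivity of entropy, the expected Hamming distance between $X^G$ and $X$ is at least $|G|/2-\log_2(1/\alpha)$. Averaging over $G$, we find a point $x\in A$ with
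\begin{equation}\label{flip}
\Pr\big[(x^{G\cup\{i\}})_i\ne x_i\big]\ge\frac12-\frac rm\log_2\frac1\alpha\ge\frac25 .
\end{equation}
Fix this $x$.

\emph{The distribution.} Partition $[m]$ into $G_1,\dots,G_r$ using independent uniform labels. Given the partition and $i$, all choices below are independent for different $t$. With $U_t$ uniform in $[0,1]$, let
$$z=x+\frac1r\sum_tU_t(x^{G_t}-x).$$
Then $z\in\hull(A)$ and $\chi(z)=\chi(x)$.

Next, let $b^t$ be a sample of $x^{G_t\cup\{i\}}$, and let $T=\{t:b^t_i\ne x_i\}$. For $t\notin T$ put $a^t=b^t$. For $t\in T$ let $a^t$ be a fresh sample of $x^{G_t\setminus\{i\}}$. Then each $a^t$ has the law of $x^{G_t\setminus\{i\}}$. By \eqref{flip}, the event $\mathcal T=\{|T|\ge r/5\}$ has probability at least $1/4$. On this event, let
$$y^0=\frac1{|T|}\sum_{t\in T}a^t,\qquad y^1=\frac1{|T|}\sum_{t\in T}b^t .$$
The sets $G_t$ are disjoint. So, in $\ell_\infty$, the point $y^0$ is within $5/r$ of $x$, and $y^1$ is within $5/r$ of $x$ with bit $i$ flipped. Both points lie in $\hull(A)$, and they have opposite parities.

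Output $z$ with probability $1/2$. Otherwise, condition on $\mathcal T$ and output $y^0$ or $y^1$ with equal probability. For fixed $w$, the quantity in the definition of bias is at most
\begin{equation}\label{two}
\tfrac12\big|\E e^{\ii w\cdot z}\big|+\tfrac14\E\big[|e^{\ii w\cdot y^1}-e^{\ii w\cdot y^0}|\ \big|\ \mathcal T\big].
\end{equation}
Each term is at most $1/2$. We show that one of them is noticeably smaller.

Let $H(y)$ be the number $w\cdot(y-x)/r$ clipped to $[-1,1]$. Put $v=\E H(x^G)^2$ and $c_0=10^{-4}$.

\emph{Case 1: $rv\ge c_0\min\{1,m/r^2\}$.} Let $S=\sum_tH(x^{G_t})^2$. Averaging over the $U_t$ and using \eqref{sinc}, we get $|\E e^{\ii w\cdot z}|\le\E e^{-S/24}$. We have $\E S=rv$, and $\Var S\le2rv$ by Lemma~\ref{var}. By Cauchy--Schwarz,
$$1-\E e^{-S/24}\ge\frac1{24}\E\frac S{1+S}\ge\frac{(\E S)^2}{24\,\E[S(1+S)]}\ge\frac{rv}{24(3+rv)} .$$
So the first term of \eqref{two} is at most $\frac12-c\min\{1,m/r^2\}$.

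\emph{Case 2: $rv<c_0\min\{1,m/r^2\}$.} Let $\Sigma=\sum_t(H(b^t)-H(a^t))$. Given $i$, its mean is $r\Delta_i$, where
$$\Delta_i=\E[H(x^G)\mid i\in G]-\E[H(x^G)\mid i\notin G].$$
The $m$ indicators of membership in $G$ are independent, each with variance at least $1/(2r)$. By Bessel's inequality, $\sum_i\Delta_i^2\le2rv$. Hence $\E(r\Delta_i)^2\le2r^3v/m\le2c_0$.

We also have $\E H(a^t)^2\le2v$. By the Chernoff bound,
$$\E H(b^t)^2=\frac rm\E\big[|G|\,H(x^G)^2\big]\le2v+r\Pr[|G|>2m/r]\le2v+re^{-m/(3r)} .$$
For $C$ large, it follows that
\begin{equation}\label{second}
\sum_t\E\big[H(a^t)^2+H(b^t)^2\big]\le5c_0 .
\end{equation}
Apply Lemma~\ref{var} for each fixed $i$. Together with \eqref{second}, it gives $\E\Sigma^2\le2c_0+20c_0$. So $|\Sigma|>1/5$ with probability at most $550c_0$. By \eqref{second}, some $H(a^t)$ or $H(b^t)$ is clipped with probability at most $5c_0$.

These two probabilities sum to less than $1/8$. So, given $\mathcal T$, with probability at least $1/2$ neither event occurs. In that case $|w\cdot(y^1-y^0)|=r|\Sigma|/|T|\le1$. The second term of \eqref{two} is therefore at most $3/8$.
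\end{proof}

\subsection{Balancing}

We will need distributions that are exactly balanced.

\begin{lemma}\label{balance}
If $\hull(A)$ carries a distribution of bias at most $\beta<1$, then it carries a balanced distribution of bias at most $\sqrt\beta$.
\end{lemma}

\begin{proof}
Let $\mu$ be the given distribution. Taking $w=0$ shows that each parity has mass at most $(1+\beta)/2$. Let $\mu'$ be the equal mixture of the two conditional distributions. Then $\mu'-\mu/(1+\beta)$ is a nonnegative measure of mass $\beta/(1+\beta)$. So $\mu'$ has bias at most $2\beta/(1+\beta)\le\sqrt\beta$.
\end{proof}

\section{Arbitrary Weights}

We now turn the distributions of the previous section into a lower bound on width.

\subsection{Specifications}

Let $N$ be a network of width $k$ that computes parity on $X_\eta$. Put
$$q=k+n,\qquad r=\lceil40/\eta\rceil,\qquad\tau=q^{-3},\qquad\delta=q^{-6},\qquad\eps=q^{-80}.$$
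We may assume that $q$ exceeds a large absolute constant and that $\eta\ge q^{-1/2}$. Otherwise Theorem~\ref{lower} holds by taking $c$ small. In particular, $160\le r\le q$.

Let $B\ge r$ and $m\ge1$ be integers with $Bm\le n$. Fix all but $Bm$ coordinates to zero, and split the rest into $B$ blocks of size $m$. Until Section~\ref{main} we write $n$ for $Bm$, leaving $q$ unchanged. The part of a vector $w$ in block $l$ is $w^l$.

Absorb the neurons with $w_j=0$ into the output bias. With probability at least $1/2$, a uniform $u\in[-1,1]^n$ satisfies $|w_j\cdot u|\ge\|w_j\|_\infty/(2q)$ for all $j$. Fix such a $u$. By rescaling and using $\ReLU(-t)=\ReLU(t)-t$, we may write
$$N=\ell+\sum_jc_j\ReLU(\theta_j),\qquad\theta_j(x)=w_j\cdot x+b_j,$$
where $\ell$ is affine, $w_j\cdot u=1$ and $1\le\|w_j\|_1\le2q^2$.

We smooth $N$ with a small random vector $\Delta=\zeta+tu$. Here $\zeta$ is uniform in $[-\delta,\delta]^n$. The scalar $t$ is the sum of one uniform variable on $[-\frac\tau2,\frac\tau2]$ and $2q$ uniform variables on $[-\frac\tau{8q},\frac\tau{8q}]$. All these variables are independent, and $\|\Delta\|_\infty\le2\tau$. The density $\rho$ of $t$ equals $1/\tau$ on $[-\frac\tau4,\frac\tau4]$. It has $q$ continuous derivatives, which satisfy $|\rho^{(d)}|\le\tau^{-1}(8q/\tau)^d$.

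\subsection{Clusters}

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. Join two neurons if $\|\theta_j-\theta_{j'}\|\le\eps/q$. A \emph{cluster} is a connected component of this graph. Within a cluster, $\|\theta_j-\theta_{j'}\|\le\eps$, so $|\theta_j-\theta_{j'}|\le2\eps$ on $[-2,2]^n$.

For a cluster $J$, let $N_J=\sum_{j\in J}c_j\ReLU(\theta_j)$. Let $\theta_J$ be one of its affine functions, with weight vector $w_J$. Number the neurons of $J$ by $1,\dots,|J|$ and define
$$P_d=\sum_{j\in J}c_j\prod_{s=1}^d(\theta_j-\theta_s)\quad(0\le d<|J|),\qquad\kappa_J=\max_d\frac{\|P_d\|}{(q^9\eps)^d}.$$
The polynomial $P_d$ has degree at most $d$. We call $\kappa_J$ the \emph{size} of $J$. The next lemma says that the other clusters cannot cancel $J$ near its hyperplane.

\begin{lemma}\label{visible}
If $z_0\in[-\frac32,\frac32]^n$ and $|\theta_J(z_0)|\le\tau/8$, then $\E|N(z_0+\Delta)|\ge q^{-23}\eps^2\kappa_J$.
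\end{lemma}

\begin{proof}
Let $\mathcal E=\E|N(z_0+\Delta)|$, $z=z_0+\zeta$ and $\sigma=q^{-11}\eps$.

Take $j\in J$ and $j'\notin J$, and let $\phi=\theta_j-\theta_{j'}$. Then $\|\phi\|>\eps/q$. If the linear part of $\phi$ has norm at most $\eps/(4q)$, then $|\phi(z)|\ge\eps/(4q)$. Otherwise one of its coefficients has magnitude at least $\eps/(4q^2)$, and $\Pr[|\phi(z)|\le\sigma]\le4q^{-3}$. By a union bound and Markov's inequality, at least half of the points $z$ satisfy both
\begin{equation}\label{good}
|\theta_j(z)-\theta_{j'}(z)|>\sigma\ \text{ for all }j\in J,\ j'\notin J,\qquad\int|N(z+tu)|\rho(t)\,dt\le4\mathcal E .
\end{equation}

Fix such a $z$ and put $t_j=-\theta_j(z)$. The distributional second derivative of $t\mapsto N(z+tu)$ consists of a mass $c_j$ at each $t_j$. Mollify the indicator of the $\sigma/2$-neighborhood of $\{t_j:j\in J\}$ at scale $\sigma/4$. The resulting function $\varphi$ equals $1$ on this set and vanishes at distance $\sigma$ or more from it. It satisfies $|\varphi^{(s)}|\le C\sigma^{-s}$ for $s\le2$. Let
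$$\psi(t)=\varphi(t)\prod_{s=1}^d(t_s-t).$$
The support of $\psi$ lies in $[-\frac\tau4,\frac\tau4]$, where $\rho\ge1$. On this support $|t_s-t|\le3\eps$. Since $d/\eps\le1/\sigma$, we get $|\psi''|\le C(3\eps)^d\sigma^{-2}$. By \eqref{good},
$$|P_d(z)|=\Big|\sum_{\text{all }j}c_j\psi(t_j)\Big|=\Big|\int N(z+tu)\psi''(t)\,dt\Big|\le C(3\eps)^d\sigma^{-2}\mathcal E .$$
This holds on half of the cube $z_0+[-\delta,\delta]^n$. Lemma~\ref{remez} now gives
$$\|P_d\|\le C(432q^8\eps)^d\sigma^{-2}\mathcal E\le(q^9\eps)^dq^{23}\eps^{-2}\mathcal E .\qedhere$$
\end{proof}

The size also controls the correlation of a cluster with parity.

\begin{lemma}\label{corr}
Suppose $\theta_J$ vanishes somewhere in $[-2,2]^n$. Let $y\in[0,1]^n\cap X_{5/r}$ be a random point, independent of $\Delta$. Assume that its blocks are independent and that at least $B/2$ of them have bias at most $e^{-\gamma}$, where $\gamma>0$. Then for every $\xi$ with $\|\xi\|_\infty\le1/2$,
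$$\big|\E\,\chi(y)N_J(y+\xi+\Delta)\big|\le q^4\kappa_J\big(e^{-\gamma B/4}+q^{45}\eps^3\big).$$
\end{lemma}

\begin{proof}
Fix $\zeta$ and let $z=y+\xi+\zeta$. Averaging $N_J(z+tu)$ over $t$ gives $\sum_{j\in J}c_jR(\theta_j(z))$, where $R=\ReLU*\rho$. Apply Newton's interpolation formula to $R$ at the nodes $\theta_1(z),\dots,\theta_{|J|}(z)$. Writing the divided differences in Hermite--Genocchi form, we get
$$\sum_{j\in J}c_jR(\theta_j(z))=\sum_{d<|J|}\frac{P_d(z)}{d!}\,\E_\theta R^{(d)}(\theta(z)).$$
In term $d$, the affine function $\theta$ is a convex combination of $\theta_1,\dots,\theta_{d+1}$ with coefficients uniform in the simplex. The formula remains valid when nodes coincide.

Each such $\theta$ satisfies $|\theta(z)|\le8q^2+2\eps\le q^3$. Since $R''=\rho$, the function $R^{(d)}$ is $q^{5d}$-Lipschitz. By Lemma~\ref{lip}, $R^{(d)}(\theta(z))$ is a combination of functions $e^{\ii w\cdot y}$ whose coefficients have absolute sum at most $4q^{3+5d}$.

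As a polynomial in $y$, the factor $P_d(z)$ has norm at most $(2q^9\eps)^d\kappa_J$. Each of its monomials $Q$ is bounded by $1$ and involves at most $d$ blocks. By independence of the blocks,
$$|\E\chi(y)Q(y)e^{\ii w\cdot y}|\le\min\{1,e^{-\gamma(B/2-d)}\}.$$
The correlation is thus at most
$$4q^3\kappa_J\sum_{d\ge0}(q^{15}\eps)^d\min\{1,e^{-\gamma(B/2-d)}\}.$$
In the sum, the terms with $d\le2$ contribute at most $3e^{-\gamma B/4}$. The others contribute at most $2q^{45}\eps^3$.
\end{proof}

\subsection{Trimming the Cube}

Different clusters may have very different sizes. We therefore look for a distribution under which one cluster is visible and all larger clusters have correlation exactly zero.

\begin{lemma}\label{trim}
Let $\gamma>0$. Suppose that for every $A\subseteq\{0,1\}^m$ of density at least $q^{-10}$, some distribution on $\hull(A)$ has bias at most $e^{-\gamma}$. Then $\gamma B<1600\log q$.
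\end{lemma}

\begin{proof}
By Lemma~\ref{balance}, each such hull carries a balanced distribution $\mu_A$ of bias at most $e^{-\gamma/2}$.

\emph{Step 1: removing small caps.} Fix a block $l$. A \emph{cap} of a nonempty set $A\subseteq\{0,1\}^m$ is specified by a cluster $J$ and a sign. It consists of the points $a\in A$ at which $\pm w_J^l\cdot a$ is within $\delta$ of its maximum on $A$.

Start with the whole cube. As long as the current set has a cap of density less than $q^{-10}$, delete that cap. Each deletion lowers one of at most $2q$ maxima by more than $\delta$, and each maximum ranges over an interval of length at most $2q^2$. So there are at most $6q^9$ deletions. We are left with a set $A_l$ of density at least $1/2$, all of whose caps have density at least $q^{-10}$. Let $Y=\prod_l\hull(A_l)$.

\emph{Step 2: active clusters.} Let
$$\lambda_J=\min_{y\in Y}|\theta_J(y)|/\|w_J\|_1$$
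be the $\ell_\infty$ distance from $Y$ to the hyperplane of $J$. There are fewer than $q$ clusters, and $\eta/4\ge1/q$. So we can choose $\lambda\in[\eta/4,\eta/2]$ such that no $\lambda_J$ lies in $(\lambda,\lambda+q^{-2}]$. Call $J$ \emph{active} if $\lambda_J\le\lambda$.

Call block $l$ \emph{light} for $J$ if $\|w_J^l\|_1\le2\lambda\|w_J\|_1$. For each $J$, fewer than $1/(2\lambda)\le B/4$ blocks are not light.

If $y\in Y$ and $\|\xi\|_\infty\le\lambda$, then $y+\xi+\Delta$ lies in the same box of $X_\eta$ as $y$, because $5/r+\lambda+2\tau\le\eta$. Therefore
\begin{equation}\label{sign}
\chi(y)N(y+\xi+\Delta)=|N(y+\xi+\Delta)|>0 .
\end{equation}

\emph{Step 3: inactive clusters vanish.} Let $J$ be inactive and let $\|\xi\|_\infty\le\lambda$. Let $y\in Y$ be random with independent blocks, two of which are balanced and light for $J$. We claim that
\begin{equation}\label{zero}
\E\,\chi(y)N_J(y+\xi+\Delta)=0 .
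\end{equation}
On $Y$ we have $|\theta_J|>(\lambda+q^{-2})\|w_J\|_1$. Changing one light block moves $\theta_J(y)$ by at most $2\lambda\|w_J\|_1$, so it preserves the sign of $\theta_J(y)$. Moreover, for $j\in J$,
$$|\theta_j(y+\xi+\Delta)-\theta_J(y)|\le(\lambda+2\tau)\|w_J\|_1+2\eps<|\theta_J(y)| .$$
Fix $\Delta$ and all but the two given blocks. Then no neuron of $J$ changes state as those two blocks vary. So $N_J$ is a function of the first block plus a function of the second. The balance of each block annihilates the function of the other, which proves \eqref{zero}. The same reasoning applies to the affine function $\ell$.

It follows that some cluster is active. Otherwise, take $\xi=0$ and draw each block from $\mu_{A_l}$. Then $\E\chi(y)N(y+\Delta)=0$, contradicting \eqref{sign}.

\emph{Step 4: exposing the largest active cluster.} Choose an active cluster of maximal size. Denote its size by $\kappa$, its affine function by $\theta$, and its weight vector by $w$. Take $y_*\in Y$ with $|\theta(y_*)|\le\lambda\|w\|_1$. In the blocks that are not light for this cluster, we keep the values of $y_*$ from now on.

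Set each light block to a minimizer of $w^l\cdot a^l$ over $a^l\in A_l$. The value of $\theta$ is then at most $\lambda\|w\|_1$. Now switch the light blocks, one at a time, to maximizers. At the end the value is at least $-\lambda\|w\|_1$. Each switch changes it by at most $2\lambda\|w\|_1$. So some point $a$ along the way has $|\theta(a)|\le\lambda\|w\|_1$. Choose $\xi$ with $\|\xi\|_\infty\le\lambda$ and $\theta(a+\xi)=0$.

For each light block, the set
$$A_l'=\{a'\in A_l:|w^l\cdot(a'-a^l)|\le\delta\}$$
is a cap, so it has density at least $q^{-10}$. Draw the light blocks of $y$ independently from the distributions $\mu_{A_l'}$. Then we always have $y\in Y$ and $|\theta(y+\xi)|\le B\delta\le\tau/8$. By \eqref{sign} and Lemma~\ref{visible}, the correlation $\Gamma=\E\chi(y)N(y+\xi+\Delta)$ satisfies
$$\Gamma>0\qquad\text{and}\qquad\Gamma\ge q^{-23}\eps^2\kappa=q^{-183}\kappa .$$

Every inactive cluster shares at least $B/2$ light blocks with the chosen one. By Step 3, neither the inactive clusters nor $\ell$ contribute to $\Gamma$. Lemma~\ref{corr} applies to each active cluster, with $\gamma/2$ in place of $\gamma$. Hence
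$$\Gamma\le\kappa\big(q^5e^{-\gamma B/8}+q^{-190}\big).$$
It follows that $\kappa>0$ and $e^{-\gamma B/8}\ge q^{-189}$. So $\gamma B\le1512\log q$.
\end{proof}

\subsection{Main Result}\label{main}

\begin{proof}[Proof of Theorem~\ref{lower}]
Here $n$ is again the original dimension. Recall that $r=\Theta(1/\eta)$ and $160\le r\le q$. We make two choices of blocks.

First, take $m=\lceil Cr\log q\rceil$, with $C$ large enough that Lemma~\ref{short} applies at density $q^{-10}$. Let $B=\lfloor n/m\rfloor$. If $B<r$, then $n=O(r^2\log q)$, so $\log q\ge c\eta^2n$. Otherwise Lemma~\ref{trim} applies with $\gamma=c\min\{1,m/r^2\}$. It gives
$$\log q\ge c\min\Big\{\frac n{r\log q},\frac n{r^2}\Big\}.$$
In both cases, $\log q\ge c\min\{\sqrt{\eta n},\eta^2n\}$.

Second, take $B=r$ and $m=\lfloor n/r\rfloor$. Suppose $m\ge800r^3\log q$. By Lemma~\ref{long}, the assumption of Lemma~\ref{trim} holds with $\gamma=10\log q$. But then $\gamma B\ge1600\log q$, a contradiction. Hence $n=O(r^4\log q)$, that is, $\log q\ge c\eta^4n$.
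\end{proof}

\begin{remark}
Theorem~\ref{lower} also holds for depth-two threshold circuits with arbitrary weights. Shift the top bias slightly so that the top linear form is never zero. Average this form over $x+tu$ with $|t|\le\eta/2$, for a generic $u\in[-1,1]^n$. Each bottom gate becomes a difference of two $\ReLU$ neurons, and the resulting network computes parity on $X_{\eta/2}$.
\end{remark}

\section{Conclusion}

The learning theorem of \cite{NY} extends, with polynomial overhead, to shifts of size $O(\sqrt{\log n/n})$. The extension requires weight vectors that are not symmetric. Beyond this size, no ReLU network with one hidden layer and polynomial width computes corrupted parity, so no initialization or training method can help. For shifts of constant size, one hidden layer needs $2^{\Theta(n)}$ neurons, while two hidden layers need only $O(n)$.

Three questions remain. Is the exponent $\eta^2n$ also correct for $n^{-1/3}\ll\eta\ll1$ when the weights are unrestricted? Does Theorem~\ref{lower} hold for sigmoid neurons? Finally, for random shifts we bounded only the hinge loss of networks with small weights. What width is needed for small classification error in that model?

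\appendix
\section{Three Estimates}\label{app}

\begin{lemma}\label{lip}
A $D$-Lipschitz function $g$ on $[-L,L]$ can be written as $\sum_{j\in\mathbb Z}a_je^{\ii\pi jt/(2L)}$, with $|a_0|\le\max|g|$ and $\sum_{j\ne0}|a_j|\le2DL$.
\end{lemma}

\begin{proof}
Extend $g$ by reflection to a $D$-Lipschitz function of period $4L$. Parseval's identity for $g'$ gives $\sum_j(\pi j/2L)^2|a_j|^2\le D^2$. Now apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{remez}
Let $V=z_0+[-\delta,\delta]^n$, with $\|z_0\|_\infty\le2$ and $\delta\le1$. If a real polynomial $P$ of degree at most $d$ satisfies $|P|\le D$ on half of $V$, then $\|P\|\le(144n(n+1)/\delta)^dD$.
\end{lemma}

\begin{proof}
For a convex body $V\subset\R^n$ and a measurable $E\subseteq V$, the inequality of Brudnyi and Ganzburg \cite{BG} states that $\sup_V|P|\le(4n|V|/|E|)^d\sup_E|P|$. So $\sup_V|P|\le(8n)^dD$.

Expand $P$ in products of Chebyshev polynomials in the coordinates of $(z-z_0)/\delta$. There are at most $(n+1)^d$ terms. By orthogonality, each coefficient is at most $2^d\sup_V|P|$ in magnitude. Each product has norm at most $3^d$ in the new variables, and hence at most $(9/\delta)^d$ as a polynomial in $z$.
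\end{proof}

\begin{lemma}\label{var}
Partition $[m]$ into $G_1,\dots,G_r$ using independent uniform labels. Let the bounded real variable $H_t$ be generated from $G_t$ by a random rule that does not depend on $t$. Assume that the $H_t$ are independent given the partition. Then $\Var(\sum_tH_t)\le2r\Var H_1$.
\end{lemma}

\begin{proof}
Let $g(G_t)=\E[H_t\mid G_t]$. Expand $g$ in the orthonormal basis of products of standardized membership indicators. For $s\ne t$, the indicators of $i\in G_s$ and $i\in G_t$ have correlation $-1/(r-1)$, and different coordinates are independent. So the covariance of $H_s$ and $H_t$ is
$$\sum_{S\ne\emptyset}\hat g(S)^2\Big(\frac{-1}{r-1}\Big)^{|S|}\le\frac{\Var H_1}{r-1}.$$
Summing over all pairs proves the lemma.
\end{proof}

\end{document}
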